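\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Multicast With Prioritized Feedback Over Equal-Capacity Links:\\ Who Can Have a Fresh History?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source multicasts a stream of updates at rate $C-\delta$ to a fixed set of nodes, each of which wants the complete history of the stream. Priority nodes feed their observations back to the source, and non-priority nodes do not. The links are independent discrete memoryless channels with the same capacity $C$, a common capacity-achieving input of full support, and nondegenerate information densities. We determine, over all codes, the exponents with which the ages of the nodes' histories can grow as $\delta\to0$. Up to logarithmic factors, every node has age at least $\delta^{-1}$ and every non-priority node has age at least $\delta^{-2}$. Of two priority nodes with statistically identical links, one has age at least $\delta^{-3/2}$. There are no other constraints. Thus any fixed number of priority nodes with pairwise different links can all attain the exponent of a dedicated link, while among identical links only one node can.
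\end{abstract}

\section{Introduction}
A monitor that integrates sensor readings, or a replica that applies a log, can use an update only after it has all the earlier ones. Its age of information \cite{KYG} is set by the first gap in its record. When several such receivers share a transmitter, the source cannot adapt to the noise of one receiver without affecting the others. We ask what a receiver gains when the source listens to it, and how many receivers can have that gain at once.

The age of multicast updates was analyzed for stopping rules based on acknowledgments in \cite{ZSY,BSU}, and optimized over preemption decisions in \cite{LLW}. Zhong, Yates and Soljanin \cite{ZYS} introduced a priority group of nodes that need the history of all updates. Their source waits for this group before it starts a new update, and the other nodes have no influence on it. They found that with exponential service times the two groups have the same average age. These works send one update at a time and let the update rate adjust to the scheme.

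For a stream of given rate, the closest results concern erasure links. Sundararajan, Shah and M\'edard \cite{SSM} showed that, at gap $\delta$ from capacity, one receiver has delay $\Theta(\delta^{-1})$ and any number can have in-order delay $O(\delta^{-2})$. They noted that the code of \cite{DFT} gives two receivers decoding delay $O(\delta^{-1})$, and conjectured the same order for a three-receiver code. Packet headers are not charged in that model. For general channels, the effect of feedback on delay was studied for one receiver in \cite{Sahai,PPV}. Trillingsgaard, Yang, Durisi and Popovski \cite{TYDP} send one message to two receivers, and keep the receivers in step by tilting the input distribution toward the one that is behind. They require each link's own capacity to exceed the multicast capacity. This excludes identical links, and more generally links with a common optimal input.

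We treat links of equal capacity with a common optimal input, allow every causal code, and charge all control information to the channel. As in \cite{ZYS}, only priority nodes influence the source. Unlike \cite{ZYS}, we measure the age of the complete history at both kinds of node. Call two nodes \emph{twins} if their links are the same channel up to the names of the outputs. Under the assumptions of Section~\ref{sec:model}, Theorem~\ref{thm:region} states that ages at most $\delta^{-\alpha_i-o(1)}$ are simultaneously achievable if and only if
\begin{equation}\label{eq:region}
\begin{aligned}
\alpha_i&\ge1 &&\text{for every priority node } i,\\
\max(\alpha_i,\alpha_j)&\ge 3/2 &&\text{for every pair of priority twins } i\ne j,\\
\alpha_i&\ge2 &&\text{for every non-priority node } i.
\end{aligned}
\end{equation}

The accumulated information at two nodes drifts apart by order $1/\delta$. If both are to decode early, this difference must be stored in recent updates. For nodes that are not twins, we show that superposition coding can store it at almost no cost in rate. Twins can be told apart only by their noise, and a signal that depends on one twin's noise uses up capacity at the other.

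The code builds on superposition \cite{Cover}, block Markov coding with sliding-window decoding \cite{KGG}, the Fano metric \cite{Massey}, random tree codes \cite{Sahai}, and the idea of steering information densities \cite{TYDP}. The converse uses a continuity estimate for entropy in the spirit of \cite{PW}. We prove the versions that we need.

\section{Problem Formulation}\label{sec:model}
There are $n$ nodes, and nodes $1,\ldots,k$ form the priority group, $k\ge1$. In slot $t$ the source sends $X_t$, and node $i$ observes $Y_{it}$ through a memoryless channel $W_i$. All alphabets are finite, and the outputs are independent given the input. Outputs of a link that have proportional likelihood vectors are taken to be merged. Being twins is then equivalence in the sense of Blackwell \cite{Blackwell}. Logarithms are to base 2. We make two assumptions.
\begin{itemize}
\item[(A1)] All links have capacity $C>0$, attained by one input distribution $P$ of full support.
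\item[(A2)] Let $q_i=PW_i$ and $\imath_i(x;y)=\log\bigl(W_i(y|x)/q_i(y)\bigr)$. For every $i$ and $x$, the variance of $\imath_i(x;Y)$ under $W_i(\cdot|x)$ is positive.
\end{itemize}
Both hold, for example, for any family of binary-input symmetric channels of equal capacity $C\in(0,1)$. By (A1) and the optimality conditions for capacity, $\imath_i(x;Y)$ has mean $C$ for every $x$. We write $\imath_{it}=\imath_i(X_t;Y_{it})$.

The updates $B_1,B_2,\ldots$ are independent uniform bits. Update $j$ has time stamp $j/\lambda$, where $\lambda=C-\delta$, so $m(t)=\lfloor\lambda t\rfloor$ updates exist in slot $t$. A \emph{code} makes $X_t$ a function of $B^{m(t)}$, the past outputs of the priority nodes, and common randomness. On erasure links this feedback is an acknowledgment of each packet. After slot $t$, node $i$ estimates $B^{m(t)}$ from $Y_i^t$ and the common randomness. It may revise its earlier estimates.

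\begin{definition}
Let $M_i(t)$ be the length of the longest correct prefix of node $i$'s estimate. The age of its history is $\Delta_i(t)=t-M_i(t)/\lambda$. Its average age is $\Delta_i=\avg{\Delta_i(t)}$, where
\[
\avg{Z(t)}=\limsup_{\tau\to\infty}\frac1\tau\sum_{t\le\tau}\E Z(t).
\]
A vector $(\alpha_i)$ is \emph{achievable} if there are codes, one for each small $\delta$, with $\Delta_i\le\delta^{-\alpha_i-o(1)}$ for all $i$.
\end{definition}

Throughout, $\delta$ is sufficiently small. The constants $c,c_0>0$ and those in $O(\cdot)$ depend only on the family of links.

\section{Priority Nodes}\label{sec:priority}
\subsection{Lower bounds}
In the lower bounds, all probabilities inside logarithms and all information quantities are conditioned on the common randomness. Define the uncertainty of node $i$ as
\[
Q_i(t)=-\log\Pr(B^{m(t)}\mid Y_i^t).
\]
Bayes' rule gives
\begin{equation}\label{eq:Q}
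Q_i(t)-Q_i(t-1)=m(t)-m(t-1)-\imath_{it}+\rho_{it}+\epsilon_{it},
\end{equation}
where
\[
\rho_{it}=\log\frac{\Pr(Y_{it}\mid Y_i^{t-1})}{q_i(Y_{it})},\qquad
\epsilon_{it}=\log\frac{W_i(Y_{it}|X_t)}{\Pr(Y_{it}\mid B^{m(t)},Y_i^{t-1})}.
\]
Both terms have nonnegative mean. The first is the redundancy of the code. The second is the capacity that node $i$ loses because the input depends on the noise of other nodes. We will repeatedly use the fact that
\begin{equation}\label{eq:L1}
\E2^{-Z}\le1\quad\Longrightarrow\quad \E|Z|\le\E Z+3,
\end{equation}
which follows from $\Pr(Z<-u)\le2^{-u}$.

\begin{lemma}\label{lem:budget}
If $\Delta_i<\infty$, then $\avg{Q_i}\le2\lambda\Delta_i+1$ and $\avg{\rho_{it}+\epsilon_{it}}\le2\delta$. For fixed $T$, the sum $R_i(t)=\sum_{t<u\le t+T}(\rho_{iu}+\epsilon_{iu})$ satisfies $\avg{|R_i|}\le2\delta T+6$.
\end{lemma}
\begin{proof}
Given the estimate, $B^{m(t)}$ is described by $m(t)-M_i(t)$ in unary, followed by that many bits. Hence $\E Q_i(t)\le2\lambda\E\Delta_i(t)+1$. By \eqref{eq:Q},
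\[
\sum_{u\le t}\E(\rho_{iu}+\epsilon_{iu})\le\E Q_i(t)+\delta t+1.
\]
The left side is nondecreasing in $t$. Averaging over $\tau<t\le2\tau$, dividing by $\tau$ and letting $\tau\to\infty$ gives the second claim. The products of the $2^{-\rho_{iu}}$ form a supermartingale in the filtration of $Y_i$, and the products of the $2^{-\epsilon_{iu}}$ form one in the full filtration. The last claim follows by applying \eqref{eq:L1} to each sum.
\end{proof}

The next lemma says that twins are almost equally uncertain about recent updates. For an integer $D\ge1$, let
\[
Q_i'(t)=-\log\Pr(B^{m(t)}\mid B^{m(t-D)},Y_i^t).
\]

\begin{lemma}\label{lem:sync}
Let $i\ne j$ be twins with finite average ages, and put $\beta(D)=\avg{|Q_i'-Q_j'|}$. Then
\[
\beta(D)=O\bigl(\sqrt D+D\sqrt{\delta\log(1/\delta)}\bigr).
\]
If neither is a priority node, then $\beta(D)=O(\sqrt D+\delta D)$.
\end{lemma}
The proof is in the Appendix.

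\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). Under every code, every node has $\Delta_i\ge c/\delta$, and every pair of twins $i\ne j$ has
\[
\max(\Delta_i,\Delta_j)\ge\frac{c\,\delta^{-3/2}}{\sqrt{\log(1/\delta)}}.
\]
\end{theorem}
\begin{proof}
We may assume that the ages in question are finite. The sequences $\imath_{iu}-C$ and $\imath_{iu}-\imath_{ju}$ are bounded martingale differences. By (A2), their conditional variances are bounded below. A sum of $T$ consecutive terms therefore has second moment at least $cT$ and fourth moment $O(T^2)$. By the Paley--Zygmund inequality, its absolute value is at least $c_0\sqrt T$ with probability at least $c_0$. Take $T=\lceil(c_0^2/32\delta)^2\rceil$, so that $4\delta T\le c_0^2\sqrt T/4$.

Sum \eqref{eq:Q} over $(t,t+T]$. Lemma~\ref{lem:budget} gives $c_0^2\sqrt T\le2\avg{Q_i}+3\delta T+7$, which proves the first claim.

For twins, let $\Delta=\max(\Delta_i,\Delta_j)$ and $D=\lfloor8\Delta/c_0\rfloor+1$. We have
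\[
Q_i(t)-Q_i'(t)=-\log\Pr(B^{m(t-D)}\mid Y_i^t)\ge0.
\]
If $\Delta_i(t)\le D$, the estimate of $B^{m(t-D)}$ is correct. Since $-p\log p\le1$, the expectation of $Q_i(t)-Q_i'(t)$ restricted to this event is at most 1. Also, by \eqref{eq:Q},
\[
\Bigl|\sum_{t<u\le t+T}(\imath_{iu}-\imath_{ju})\Bigr|
\le\sum_{u\in\{t,t+T\}}|Q_i(u)-Q_j(u)|+|R_i(t)|+|R_j(t)|.
\]
Exclude the four events that one of the two ages exceeds $D$ at time $t$ or $t+T$. Markov's inequality and a time average give
\[
c_0\le\frac{4\Delta}{D}+\frac{2\beta(D)+4\delta T+16}{c_0\sqrt T}.
\]
By the choice of $D$ and $T$,
\begin{equation}\label{eq:beta}
\beta\bigl(\lfloor8\Delta/c_0\rfloor+1\bigr)\ge c/\delta .
\end{equation}
Lemma~\ref{lem:sync} completes the proof.
\end{proof}

\subsection{Separating different links}
Choose any set $\cL$ that contains exactly one node from each class of twins in the priority group. We call its members \emph{leaders}, and the other priority nodes \emph{followers}. Let $d=|\cL|$. An \emph{auxiliary} is a finite random variable $U$ jointly distributed with an input block $X^d\sim P^d$. Put $z_i(U)=I(U;Y_i^d)/d$.

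\begin{lemma}\label{lem:span}
The vectors $(z_i(U))_{i\in\cL}$, over all auxiliaries $U$, affinely span $\mathbb R^{\cL}$.
\end{lemma}
The proof is in the Appendix. Fix auxiliaries $U_1,\ldots,U_r$ whose vectors affinely span $\mathbb R^{\cL}$, and which include the constant auxiliary and $U=X^d$. For every node, let $z_i^*=r^{-1}\sum_lz_i(U_l)$. There is a fixed neighborhood of $z^*$ in $\mathbb R^{\cL}$ in which each point $z$ is a mixture of the $r$ vectors, with proportions that are affine in $z$, uniform at $z^*$, and at least $1/2r$.

To \emph{use $z$} on $\ell$ slots is to fill them with $d$-blocks of the $r$ types in these proportions, rounded down. The $O(1)$ slots left over get a constant auxiliary. If a rule below asks for a point outside the neighborhood, $z^*$ is used instead. The input distribution is always $P$. The choice of $z$ determines only how each node's information is divided between $U$ and the rest of the signal.

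\subsection{Items and the decoder}
Set
\[
g=\lceil\log(1/\delta)\rceil^2,\quad J=\lceil g^4/\delta\rceil,\quad N=g^4J,\quad M=\lceil3g\sqrt N\rceil,\quad b=\lfloor3CN\rfloor .
\]
We first build a code for one \emph{epoch}, which carries $Jb$ bits. A quantity is \emph{negligible} if it is $o(\delta^a)$ for every $a$. An event holds \emph{with high probability} if its complement has negligible probability.

The code is assembled from \emph{items}. An item is specified by its kind, at most two parent items, an interval of slots in the epoch, and a payload of bits together with their position in the epoch. The interval or the payload may be empty. A cloud also specifies its numbers of blocks of each type. The common randomness gives every possible item an independent seed, from which its codeword is drawn. The four kinds are as follows, where $y$ is node $i$'s output on the interval.
\begin{center}
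\begin{tabular}{lll}
Kind & Codeword & Score at node $i$\\ \hline
data & none & $0$\\
plain & $x$, i.i.d.\ from $P$ & $\log\bigl(W_i(y|x)/q_i(y)\bigr)$\\
cloud & $u$, independent auxiliaries of the given types & $\log\bigl(\Pr_i(y|u)/q_i(y)\bigr)$\\
satellite & $x$, drawn given the codeword $u$ of its cloud & $\log\bigl(W_i(y|x)/\Pr_i(y|u)\bigr)$
\end{tabular}
\end{center}
The cloud of a satellite is its first parent and has the same interval. Here $\Pr_i(y|u)$ is the law induced by the auxiliaries and $W_i$, and a score is $-\infty$ if its numerator is zero. The \emph{weight} of an item $v$ is
\[
w_i(v)=\text{score}-\text{payload length}-g,
\]
and the weight of a set is the sum over its items.

The source selects items causally and transmits the codewords of its plain items and satellites. We call the selected items \emph{true}. There will be at most $gJ$ of them. A set of items is \emph{closed} if it contains the parents of its members. At each time, a node finds a closed set of maximum weight among those with at most $gJ$ items, all of whose intervals have ended. It outputs the payloads of this set at their positions, and zeros elsewhere. Thus it infers the source's decisions from its own observations.

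An \emph{upper subset} of a set $\cH$ is a subset that contains, with each item, all children of that item in $\cH$. A closed set $\cH$ of true items \emph{secures} $v\in\cH$ at node $i$ if $w_i(\cD)>0$ for every upper subset $\cD$ of $\cH$ that contains $v$.

\begin{lemma}\label{lem:decoder}
With high probability, the following holds for all $i$, $\cH$ and $v$. If $\cH$ secures $v$ at node $i$, then node $i$ outputs the payload of $v$ correctly at all times after the intervals of $\cH$ have ended.
\end{lemma}
\begin{proof}
Condition on the updates, all outputs in the epoch, and the true items with their seeds. The source reads no other seeds, so these keep their independent distributions. Let $\Phi$ be the set of false items in a closed set of size at most $gJ$, listed with parents first. Averaging over their seeds in reverse order shows that $\E2^{\text{total score of }\Phi}\le1$.

Given the earlier items of the list, an item has $\delta^{-O(1)}$ possible descriptions apart from the values of its payload bits. Indeed, each of its parents is true or earlier in the list. Hence
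\[
\sum_{\Phi\ne\emptyset}\E2^{w_i(\Phi)}\le\sum_{p\ge1}\bigl(\delta^{-O(1)}2^{-g}\bigr)^p,
\]
which is negligible. So with high probability every nonempty $\Phi$ has negative weight. Deleting the false items from a closed set leaves a closed set, and therefore every maximizer $\cH^*$ consists of true items.

If $v\notin\cH^*$, then $\cH\setminus\cH^*$ is an upper subset of $\cH$ that contains $v$. The closed set $\cH\cup\cH^*$ then has larger weight than $\cH^*$, a contradiction.
\end{proof}

\subsection{The encoder}
An epoch has $J$ \emph{frames}. Each has $3N$ slots and carries the next $b$ bits. Frames are grouped into \emph{rounds} of $M$, and the last round may be incomplete. Frame $j$ contains three chains of items: a pump, a cloud chain and a satellite chain. Their weights at node $i$ are denoted by $\pi_{ij}$, $\kappa_{ij}$ and $s_{ij}$. Define
\begin{equation}\label{eq:mu}
\mu_{ij}=s_{i,j-1}+\pi_{ij}+\kappa_{ij},\qquad s_{i0}=-2Nz_i^*.
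\end{equation}
The source can compute all weights at the priority nodes. It steers the clouds to keep $\mu_{ij}$ slightly positive at every leader, and it uses the pumps to pass information about earlier rounds to the followers.

\emph{Pump.} The frame starts with a plain item $p_j$ of $N$ slots, which carries $\lceil CN+2g\sqrt N\rceil$ of the frame's bits. Its only parent is the last cloud of the previous round. In the first round it has no parent. In round $f$, follower $i$ has the quota
\begin{equation}\label{eq:quota}
\theta_{if}=N+fg^4\sqrt N-\sum_{j\text{ before round }f}\mu_{ij}.
\end{equation}
It is \emph{waiting} while the sum of the positive parts $\pi_{ij}^+$ over the earlier frames of the round is less than $\theta_{if}$.

Suppose that $w_i(p_j)$, for a waiting follower $i$, exceeds the weight of $p_j$ at every other priority node by at least $3\sqrt N$. Then the source adds an \emph{extension}. This is a plain item with parent $p_j$, no payload, and length
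\[
\bigl\lceil\bigl(\tfrac32\sqrt N-w_i(p_j)\bigr)/C\bigr\rceil,
\]
provided that this length lies in $[1,N]$. The pump consists of $p_j$ and its extension, if there is one.

\emph{Clouds and satellites.} The rest of the frame is cut into stages. While at least $2g^3$ slots remain, the next stage takes half of them, rounded down. The final stage takes what is left. The lengths $\ell_1,\ldots,\ell_S$ satisfy $S=O(\log N)$, $\ell_a\ge g^3$, $\ell_{a+1}\ge\ell_a/3$ and $\ell_S<2g^3$.

A data item $x_{j0}$ without parents holds the frame's remaining bits. Stage $a$ has a cloud $u_{ja}$ and a satellite $x_{ja}$, neither with a payload. Their parents are as follows.
\begin{itemize}
\item The parents of $u_{j1}$ are the last pump item of frame $j$ and, for $j>1$, the last satellite of frame $j-1$.
\item For $a>1$, the parent of $u_{ja}$ is $u_{j,a-1}$.
\item The parents of $x_{ja}$ are $u_{ja}$ and $x_{j,a-1}$.
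\end{itemize}
The satellite chain includes $x_{j0}$. Before stage $a$, the source computes, for each leader $i$,
\begin{equation}\label{eq:steer}
e_{ia}=g^3+Sg-s_{i,j-1}-\pi_{ij}-\sum_{a'<a}\mathrm{score}_i(u_{ja'})-z_i^*\sum_{a'\ge a}\ell_{a'} .
\end{equation}
Stage $a$ uses the point $z=(z_i^*+e_{ia}/\ell_a)_{i\in\cL}$.

\emph{Closing item.} After frame $J$ comes a plain item of $g^3N$ slots without payload. Its parent is the last satellite, so all other true items are its ancestors.

\begin{lemma}\label{lem:typical}
With high probability, the following hold throughout the epoch.
\begin{itemize}
\item[(a)] At every node, each cloud, satellite and extension has positive weight, and the closing item has weight at least $Cg^3N/2$. Also $-O(N)\le s_{ij}\le0$ and $|\pi_{ij}|=O(g\sqrt N)$. The sum of $\mu_{ij}$ over any interval of frames is at least $-O(N)$.
\item[(b)] At a leader, $\pi_{ij}\le0$ and $0<\mu_{ij}\le2g^3$.
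\item[(c)] At a follower, the sum $\Pi_{if}$ of $\pi_{ij}^+$ over a complete round $f$ lies in $[\theta_{if},\theta_{if}+2\sqrt N]$. The sum of $\pi_{ij}^+-\mu_{ij}$ over any initial segment of a round is at least $-O(g^3\sqrt N)$.
\end{itemize}
\end{lemma}
The proof is in the Appendix. These estimates determine when each node decodes.

\begin{lemma}\label{lem:delay}
With high probability, the bits of every frame are decoded correctly, and stay correct, within the following numbers of slots from the start of the frame: $O(g^3N)$ at a leader, $O(MN)$ at a follower, and $O(JN)$ at every node.
\end{lemma}
\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:decoder} and~\ref{lem:typical}. Let \emph{layer} $j$ consist of the satellite chain of frame $j-1$ and the pump and clouds of frame $j$. Its weight is $\mu_{ij}$, or more if $j=1$. The union $\cH_h$ of the first $h$ layers is closed and contains all bits of frames $1,\ldots,h-1$.

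Let $\cD$ be an upper subset of $\cH_h$ that contains an item with a payload. Every item of layer $l$ that is not a cloud is an ancestor of $u_{l1}$. Hence there is a least $j$ with $u_{j1}\in\cD$, and in earlier layers $\cD$ contains only clouds. These have positive weight.

For $j\le l\le h$, the set $\cD$ contains all clouds of layer $l$, and a final segment of each of its other two chains. A proper final segment has nonnegative weight. So the satellite chain contributes at least $s_{i,l-1}$, and the pump at least $\pi_{il}-\pi_{il}^+$. If $l$ lies in a later round than $j$, then the parent of $p_l$ is in $\cD$, and so is the whole pump. Therefore
\begin{equation}\label{eq:cut}
w_i(\cD)\ge\sum_{l=j}^h\mu_{il}-\sum_{\substack{j\le l\le h\\ l\text{ in the round of }j}}\pi_{il}^+ .
\end{equation}

At a leader, the right side is positive by (b). Thus $\cH_h$ secures all its payloads at the end of frame $h$.

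For a follower, let $h$ be the last frame of round $f$, and suppose that round $f+1$ is complete. Add to $\cH_h$ the pumps of round $f+1$ that have positive weight at this node. The result is closed. An upper subset $\cD$ of it that contains a payload of $\cH_h$ contains the last cloud of frame $h$, and hence all the added pumps. Let the frame $j$ of \eqref{eq:cut} lie in round $f'\le f$. Then
\[
w_i(\cD)\ge\Pi_{i,f+1}-\Pi_{if'}+\sum_{l\text{ in rounds }f',\ldots,f}\mu_{il}
+\sum_{\substack{l<j\\ l\text{ in round }f'}}(\pi_{il}^+-\mu_{il}).
\]
By (c) and \eqref{eq:quota}, this is at least $g^4\sqrt N-2\sqrt N-O(g^3\sqrt N)>0$. So the payloads of $\cH_h$ are secured at the end of round $f+1$.

Finally, consider any node and the set of all true items. An upper subset that contains a payload also contains the closing item. By \eqref{eq:cut} and (a), its other items have total weight at least $-O(N+Mg\sqrt N)=-O(g^2N)$. The closing item outweighs this. Hence every payload is secured at every node when the epoch ends. This also covers the last frame for leaders and the remaining $O(M)$ frames for followers.
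\end{proof}

\begin{theorem}\label{thm:code}
Assume (A1) and (A2). For every choice of leaders there is a code under which
\[
\Delta_i=O\bigl(\delta^{-\alpha_i}\log^{26}(1/\delta)\bigr)\quad\text{for all } i,
\]
with $\alpha_i=1$ at the leaders, $\alpha_i=3/2$ at the followers, and $\alpha_i=2$ at the non-priority nodes.
\end{theorem}
The proof, in the Appendix, concatenates epochs and corrects their rare errors with a tree code.

\section{Non-priority Nodes}
A non-priority node has no effect on the transmitted signal. We may therefore compare it with an imaginary twin that is also ignored by the source.

\begin{theorem}\label{thm:nonp}
Assume (A1) and (A2). Under every code, every non-priority node has $\Delta_i\ge c\,\delta^{-2}$.
\end{theorem}
\begin{proof}
Suppose that $\Delta_i<\infty$. Add a non-priority node $j$ with the same channel and decoder as $i$, and with independent noise. The encoder is unchanged, and $\Delta_j=\Delta_i$. Inequality \eqref{eq:beta} and the second part of Lemma~\ref{lem:sync} give $\sqrt D+\delta D\ge c/\delta$ for $D=\lfloor8\Delta_i/c_0\rfloor+1$. Hence $D\ge c\,\delta^{-2}$.
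\end{proof}

We can now compare all nodes at once.

\begin{theorem}\label{thm:region}
For a fixed family of links satisfying (A1) and (A2), a vector $(\alpha_i)$ is achievable if and only if it satisfies \eqref{eq:region}.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:nonp} give necessity. If \eqref{eq:region} holds, no two priority nodes with $\alpha_i<3/2$ are twins. Extend these nodes to a set of leaders and apply Theorem~\ref{thm:code}.
\end{proof}

\section{Evaluation}
We evaluate Theorem~\ref{thm:region} for two binary-input links of capacity $1/2$. These are the erasure channel (BEC) with erasure probability $1/2$ and the symmetric channel (BSC) with crossover probability $p\approx0.110$.
\begin{center}
\begin{tabular}{lll}
Priority links & Non-priority links & Minimal exponent vectors\\ \hline
BSC & BSC & $(1,2)$\\
BSC, BSC & none & $(1,\frac32)$, $(\frac32,1)$\\
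BSC, BEC & none & $(1,1)$\\
BSC, BSC, BEC & BEC & $(1,\frac32,1,2)$, $(\frac32,1,1,2)$
\end{tabular}
\end{center}
In the second and third rows, replacing one link by a different link of the same capacity lowers the exponent of the total age from $3/2$ to $1$. Here single-letter auxiliaries already show why. The choices $U$ constant and $U=X$ give the information pairs $(0,0)$ and $(0.5,0.5)$. Passing $X$ through a BSC with crossover probability $p$ gives a $U$ with about $0.29$ bits at the BSC node and $0.25$ bits at the BEC node. The three pairs span a triangle, within which the source can serve the two nodes separately.

For identical links, as in \cite{ZYS}, the minimal vectors have one priority node at exponent 1, the other $k-1$ at exponent $3/2$, and all non-priority nodes at exponent 2. The assumption of equal capacities is needed only among the weakest links.

\begin{corollary}\label{cor:strong}
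Add to the network any fixed number of links with $I(P,W_i)>C$, with or without feedback. The achievable region of the original nodes is still \eqref{eq:region}. The code of Theorem~\ref{thm:code} gives each added node age $O(\delta^{-1}\log^{26}(1/\delta))$.
\end{corollary}
The proof is in the Appendix. The corollary determines the exponents of the weakest nodes in every finite family of binary-input symmetric channels whose least capacity lies in $(0,1)$ and is attained by a priority node.

\section{Conclusion}
For links satisfying (A1) and (A2), the age of a complete history near capacity is governed by three exponents. Feedback lowers a node's exponent from 2 to $3/2$. One node in each class of twins can reach the single-link exponent 1, and all classes can do so together.

The results are asymptotic, for a fixed number of nodes. The logarithmic factors have not been optimized, and the code uses common randomness and exhaustive decoding. We have not determined the exponents when the weakest links have no common optimal input, nor the best exponents of the stronger links in Corollary~\ref{cor:strong}.

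\appendix
We first prove a continuity estimate. Fix a channel $W$, and let $\mathcal A$ be the set of its distinct rows $W(\cdot|x)$. A \emph{noise table} is a random map $\xi$ from $\mathcal A$ to the outputs, with independent values $\xi(a)\sim a$. Let $\nu$ be its law.

\begin{lemma}\label{lem:cont}
Let $(G,A,\xi,\xi')$ be jointly distributed, where $A\in\mathcal A^D$ and each of $\xi,\xi'$ has marginal law $\nu^D$. Put $Z_u=\xi_u(A_u)$, $Z_u'=\xi_u'(A_u)$, $K=I(\xi;G,A)$ and $K'=I(\xi';G,A)$. Then
\[
\E\bigl|\log\Pr(Z|G)-\log\Pr(Z'|G)\bigr|=O\bigl(\sqrt{D(1+K+K')}\bigr).
\]
\end{lemma}
\begin{proof}
Let $\sigma\in\{\pm1\}$ be the sign of the difference, and let $G^*=(G,\sigma)$. By \eqref{eq:L1}, conditioning on $G^*$ instead of $G$ changes each logarithm by at most 4 in $L^1$. Since $\sigma$ is a function of $G^*$, the left side is at most $8+\E|H_{G^*}(Z)-H_{G^*}(Z')|$. Here $H_\Gamma$ denotes the entropy of the conditional law given the realized value of $\Gamma$.

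Let $\tilde\xi\sim\nu^D$ be independent of everything else, and let $\tilde Z_u=\tilde\xi_u(A_u)$. It suffices to compare each of $Z$ and $Z'$ with $\tilde Z$. Replacing one coordinate at a time gives
\[
\E|H_{G^*}(Z)-H_{G^*}(\tilde Z)|\le\sum_{u=1}^D\E|H_{\Gamma_u}(Z_u)-H_{\Gamma_u}(\tilde Z_u)|,
\qquad \Gamma_u=(G^*,Z_{<u},\tilde Z_{>u}).
\]
Given $\Gamma_u$, let $p$ and $\tilde p$ be the laws of $Z_u$ and $\tilde Z_u$, and let $\chi_u^2=\chi^2(p\|\tilde p)$. Then
\[
H(p)-H(\tilde p)=-\sum_y\bigl(p(y)-\tilde p(y)\bigr)\log\tilde p(y)-\mathrm{KL}(p\|\tilde p).
\]
The first term is $O(\chi_u)$ by the Cauchy--Schwarz inequality. The divergence is at most $\log(1+\chi_u^2)=O(\chi_u)$.

By data processing, $\chi_u^2$ is at most the conditional mean of $\chi^2(P_{\xi_u|A_u,\Gamma_u}\|\nu)$. Since $\nu$ is fixed and has finite support, Pinsker's inequality gives $\E\chi_u^2=O\bigl(I(\xi_u;A_u,\Gamma_u)\bigr)$. Finally,
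\[
\sum_uI(\xi_u;A_u,\Gamma_u)\le\sum_uI(\xi_u;G^*,A,\xi_{<u})=I(\xi;G^*,A)\le K+1.
\]
Thus $\sum_u\E\chi_u=O(\sqrt{D(K+1)})$. The same argument applies to $Z'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sync}]
Relabel outputs so that $W_i=W_j=W$. Let $A_u=W(\cdot|X_u)$, and realize the two links by independent noise tables $\xi_{iu}$ and $\xi_{ju}$. Fix $t$ and put $s=t-D$. Let $G$ consist of $B^{m(s)}$ and the outputs of all nodes up to slot $s$. Let $V$ be the updates with indices in $(m(s),m(t)]$. Write $A,\xi_i,Z_i$ for the rows, tables and outputs in the slots $(s,t]$. All sums below are over these slots.

Put $Q_i''=-\log\Pr(V\mid G,Z_i)$. Since $V$ is independent of $G$,
\begin{align*}
\E(Q_i'-Q_i'')&=I(V;G\mid B^{m(s)},Y_i^t)\le I(Z_i;G\mid B^{m(t)},Y_i^s)\\
&\le\sum_uI(Y_{iu};X_u\mid B^{m(t)},Y_i^{u-1})=\sum_u\E\epsilon_{iu}.
\end{align*}
By \eqref{eq:L1} and Lemma~\ref{lem:budget}, $\avg{|Q_i'-Q_i''|}\le2\delta D+3$, and likewise for $j$. By Bayes' rule,
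\[
Q_i''=m(t)-m(s)+\log\Pr(Z_i|G)-\log\Pr(Z_i|G,V).
\]
Apply Lemma~\ref{lem:cont} once with $G$ and once with $(G,V)$. The tables are independent of $(G,V)$, so with $K_i=I(\xi_i;A\mid G,V)$ we obtain
\begin{equation}\label{eq:betaK}
\beta(D)=O\Bigl(\delta D+\sqrt{D(1+\avg{K_i}+\avg{K_j})}\Bigr).
\end{equation}
If neither node has priority, then $K_i=K_j=0$, and the second claim follows.

In general, we charge $K_i$ to the capacity lost at node $j$. The tables $\xi_j$ are independent of $(G,V,\xi_i)$, and each $\xi_{ju}$ is independent of the past and of $A_u$. Therefore
\begin{align*}
K_i&\le I(\xi_i;A,\xi_j\mid G,V)\le H(A,\xi_j\mid G,V)-H(\xi_j)\\
&=\sum_uH(A_u\mid A_{<u},\xi_{j,<u},G,V)\le\sum_uH(A_u\mid B^{m(u)},Y_j^{u-1}).
\end{align*}
Let $\bar A_u=\E[A_u\mid B^{m(u)},Y_j^{u-1}]$, so that $\E\epsilon_{ju}=\E\,\mathrm{KL}(A_u\|\bar A_u)$. Guess $A_u$ to be the row nearest to $\bar A_u$ in total variation. The rows are distinct, so by Pinsker's inequality the guess fails with probability $\eta_u=O(\E\epsilon_{ju})$. The binary entropy of $\eta_u$ is at most $\eta_u\log(1/\delta)+2\delta$. Fano's inequality and Lemma~\ref{lem:budget} now give $\avg{K_i}=O(D\delta\log(1/\delta))$. The same holds for $K_j$, and \eqref{eq:betaK} gives the first claim.
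\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
The constant auxiliary gives the zero vector. So it suffices to show that if $\sum_{i\in\cL}a_iI(U;Y_i^d)=0$ for all $U$, then $a=0$. For a law $\omega$ on input blocks, let
\[
F(\omega)=\sum_ia_i\,\mathrm{KL}(\omega W_i^d\|q_i^d).
\]
The hypothesis says that $F$ averages to zero over every finite decomposition of $P^d$ into a mixture. As $P^d$ has full support, every $\omega$ occurs in such a decomposition. Splitting that component further shows that $F$ is affine.

Let $L_i$ be the random vector $(W_i^d(Y|x)/q_i^d(Y))_x$ with $Y\sim q_i^d$. Then $P^d\cdot L_i=1$ and $F(\omega)=\sum_ia_i\E\phi(\omega\cdot L_i)$, where $\phi(y)=y\log y$. Let $v$ be a vector with coordinate sum zero. Every derivative of $\phi$ of order at least two is nonzero at 1. Differentiating $F(P^d+tv)$ at $t=0$ therefore gives
\[
\sum_ia_i\E(v\cdot L_i)^p=0\qquad\text{for all }p\ge2.
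\]
Consider the finite set consisting of the all-ones vector $\mathbf 1$ and the values of the $L_i$. No two of its elements differ by a constant vector, so a generic $v$ separates them. Since $v\cdot\mathbf 1=0$, a Vandermonde argument yields
\begin{equation}\label{eq:atoms}
\sum_ia_i\Pr(L_i=l)=0\qquad\text{for every }l\ne\mathbf 1.
\end{equation}

The vector $L_i$ is a tensor product of $d$ independent single-letter likelihood vectors with a common law $\gamma_i$. It determines each factor, by averaging the other coordinates under $P$. The law $\gamma_i$ determines $W_i$ up to relabeling, so the $\gamma_i$, $i\in\cL$, are distinct.

Fix $i$. For each of the $d-1$ other leaders $j$, choose a function $\psi_j$ with mean zero under $\gamma_j$ and nonzero mean under $\gamma_i$. Let $\psi_i$ be the indicator that a likelihood vector is not all ones. Its mean under $\gamma_i$ is positive because $C>0$. Apply these $d$ functions to the $d$ factors and multiply. The product vanishes at $\mathbf 1$, and its mean is nonzero for $L_i$ only. By \eqref{eq:atoms}, $a_i=0$.
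\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Each true item has a fresh seed. Given the past at the start of its interval, its score is a sum of independent bounded terms. The scores of a cloud and its satellite add up to the sum of $\imath_{it}$ over the stage. Corresponding scores at twins have equal conditional means. Azuma's inequality, with a union bound over $\delta^{-O(1)}$ events of probability $O(e^{-cg^2})$, shows that the following hold with high probability.
\begin{itemize}
\item[(E1)] Each score on $\ell$ slots is within $g\sqrt\ell$ of its conditional mean.
\item[(E2)] Over any $h$ consecutive frames, $\sum_t\imath_{it}$ is within $g\sqrt{hN}$ of $3CNh$.
\item[(E3)] Over any $h$ consecutive frames, the sums of $\mu_{ij}$ at two twins differ by at most $g\sqrt{hN}$.
\end{itemize}
The $\imath_{it}$ at different nodes are uncorrelated, because they are independent with mean $C$ given $X_t$. By (A2) and the central limit theorem, the weight of $p_j$ at a given follower exceeds that at all other priority nodes by $3\sqrt N$ with probability at least $c$. This holds conditionally on the past, and $(1-c)^g$ is negligible. So we may also assume:
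\begin{itemize}
\item[(E4)] Each follower has such a lead at least once in every $g$ consecutive frames.
\end{itemize}
We will use $Jg^3=g\sqrt{JN}=N/g$.

\emph{Pumps.} By (E1), $-4g\sqrt N\le w_i(p_j)\le-g\sqrt N$ at every node. An extension thus has length $\ell=\Theta(g\sqrt N)$, and its weight at every node is $C\ell+o(\sqrt N)$. Hence $|\pi_{ij}|=O(g\sqrt N)$. The follower for which the extension is made gets $\pi_{ij}\in[\sqrt N,2\sqrt N]$. In every other case, a priority node has $\pi_{ij}<0$.

\emph{Part (a).} Each stage gives proportion at least $1/2r$ to $U=X^d$ and to the constant auxiliary. So its cloud and its satellite both have mean score at least $C\ell_a/2r-O(1)$. Since $\ell_a\ge g^3$, their weights are positive by (E1). The satellites of a frame have total score at most $2(C-c)N$, while $x_{j0}$ holds $2CN-O(g\sqrt N)$ bits. Thus $-O(N)\le s_{ij}\le0$. The bound for the closing item follows from (E1).

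The total weight of frame $j$ is $\mu_{ij}+s_{ij}-s_{i,j-1}$. It also equals the sum of $\imath_{it}-C$ over the frame, up to an error $O(g^2)$. By (E2), for all $j\le h$,
\begin{equation}\label{eq:credit}
\sum_{l=j}^h\mu_{il}+s_{ih}-s_{i,j-1}=O(N/g).
\end{equation}
This gives the last claim of (a).

\emph{Part (b).} Use induction on $j$. If $0<\mu_{il}\le2g^3$ for all leaders and all $l<j$, then \eqref{eq:credit} gives $s_{i,j-1}=-2Nz_i^*+O(N/g)$. The stages have total length $2N-O(g\sqrt N)$, so $e_{i1}=O(N/g)=o(\ell_1)$. The point requested in stage 1 therefore lies in the neighborhood of $z^*$.

Whenever stage $a$ uses its requested point, its cloud has mean score $z_i^*\ell_a+e_{ia}+O(1)$. By \eqref{eq:steer} and (E1), $|e_{i,a+1}|\le g\sqrt{\ell_a}+O(1)$. For $a<S$ this is $o(\ell_{a+1})$, so the next stage also uses its requested point. After the last stage,
\[
\mu_{ij}=g^3-e_{i,S+1}=g^3+O(g^{5/2}).
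\]

\emph{Part (c).} Every follower has a leader as a twin. By (b) and (E3), its sum of $\mu_{ij}$ over any $h\le J$ consecutive frames has absolute value at most $2hg^3+g\sqrt{hN}\le3g\sqrt{hN}$. There are at most $J/M+1$ rounds, so \eqref{eq:quota} gives $\theta_{if}=N+o(N)$.

By (E4), a waiting follower gains at least $\sqrt N$ in every $g$ frames. Since $\lfloor M/g\rfloor\sqrt N\ge2N$, it meets its quota in each complete round, and it overshoots by at most $2\sqrt N$. Over the first $h$ frames of a round, the sum of $\pi_{ij}^+-\mu_{ij}$ is at least
\[
\min\bigl\{N/2,\ (h/g-1)\sqrt N\bigr\}-3g\sqrt{hN}\ \ge\ -\bigl(\tfrac94g^3+1\bigr)\sqrt N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Run successive epochs with independent seeds. After each epoch, send a \emph{check word} of $N$ slots. It is drawn from $P^N$, independently for each epoch and each possible value of all the bits sent so far.

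\emph{Timing.} An epoch with its check word takes $3NJ+(g^3+1)N$ slots. Its bits are generated over a time
\[
Jb/\lambda\ge3NJ+3g^4N/C-J/\lambda,
\]
which is longer by more than one slot. Moreover $3N\le b/\lambda\le3N+O(\delta N)$. Hence we can start epoch $e$ in slot $\lceil(e-1)Jb/\lambda\rceil+\tau_0$, with $\tau_0=O(\delta JN)=O(g^4N)$, so that every frame finds its bits available. Unused slots carry a fixed symbol. Each bit's frame starts at most $\tau_0+1$ slots after its time stamp.

\emph{Correcting errors.} A node's output at the end of an epoch is its \emph{tentative} estimate for that epoch. By Lemma~\ref{lem:delay}, tentative estimates are wrong independently, each with a negligible probability $\eta$. For the completed epochs, the node outputs the bit sequence that maximizes the following metric: the total score of its check words, scored as plain items, minus $Jb$ for each epoch in which it differs from the tentative estimate. For the current epoch, it uses the decoder of Section~\ref{sec:priority}.

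Let $P_h$ be the probability that the earliest wrong epoch in this output is the $h$th most recent completed one. On the last $h$ epochs, the true metric is at least $hCN/4$, unless the true score is below $hCN/2$ or more than $h/12J$ tentative estimates are wrong. The competing sequences have independent check words in these $h$ epochs. The sum of $2^{-\text{penalty}}$ over them is at most $2^h$. Hoeffding's inequality, a binomial bound and Markov's inequality give
\[
P_h\le e^{-chN}+(12eJ\eta)^{\lfloor h/12J\rfloor+1}+2^{h-hCN/4}.
\]
Thus $\sum_h(h+1)P_h$ is negligible, uniformly in time. An epoch lasts $\delta^{-O(1)}$ slots, so these errors and the failures of the current epoch add $o(1)$ to $\E\Delta_i(t)$.

When neither occurs, Lemma~\ref{lem:delay} bounds the age by $O(g^4N)=O(g^{12}\delta^{-1})$ at a leader, by $O(MN)=O(g^{13}\delta^{-3/2})$ at a follower, and by $O(JN)=O(g^{12}\delta^{-2})$ at every node.
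\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
The lower bounds use (A1) and (A2) only for the nodes whose ages they bound, so they remain valid. Run the same code, and let an added node have $I_i=I(P,W_i)>C$. With high probability, all stages use points $z^*+o(1)$, and hence proportions $1/r+o(1)$. By (E1), the node's clouds, satellites and pump items have positive weight, and for $j\ge1$,
\[
\kappa_{ij}=2Nz_i^*+o(N),\qquad s_{ij}=2N(I_i-C-z_i^*)+o(N).
\]
In the proof of Lemma~\ref{lem:delay}, a layer $l\ge2$ whose clouds all lie in $\cD$ now contributes at least $\kappa_{il}+\min(0,s_{i,l-1})>0$. Layer 1 has only items of positive weight. Hence $\cH_h$ secures its payloads, and the closing item secures the last frame. The node has the delay of a leader, and the proof of Theorem~\ref{thm:code} applies.
\end{proof}

\end{document}
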